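# The Asymptotic Cost of Adversarial Answer Errors on Random Tables, with Bounds for Linear Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite identification, a learner must find one of $M$ hypotheses by choosing among $Q$ declared probes, and up to $e$ answers may be false. We determine the optimal number of probes asymptotically for almost every table with a fixed number of outputs, provided that $Q/\log M\to\infty$ and $\log\log Q=o(\log M)$. Let $W$ be the entropy form of the volume bound. Simultaneously for all budgets, the adaptive optimum is $(1+o(1))(W+e)$ and the non-adaptive optimum is $(2+o(1))W$. Both formulas hold to within an additive $O(\log\log M)$ when $e=O(\log M)$ and $Q$ lies between a suitable power of $\log M$ and a polynomial in $M$. For linear probes over a fixed finite field, including parities, we give a strategy with $(1+o(1))(W+e)$ probes. At a fixed error fraction where this strategy has positive rate, any higher rate would yield linear codes above the Gilbert–Varshamov rate.

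**Keywords:** exact learning, adversarial errors, query complexity, random tables, parities, feedback codes

## 1 Introduction

An unknown hypothesis belongs to a known finite list and can be examined only through a declared set of probes. Some answers are chosen by an adversary. We ask how many probes identification takes on a typical instance.

This is exact learning from queries [2] with a bounded number of false answers. When every question is allowed, it is the Rényi–Ulam game [3], whose binary asymptotics were found by Berlekamp [4] and Zigangirov [5]. Rivest et al. [6] showed that comparison questions need at most $e$ more probes than the volume bound.

Lex [1] certifies optimal values for individual tables. Isolation witnesses give affine all-budget laws for most of the small random tables evaluated there. Other random tables require a separate proof for each budget, and parities supply the only uncertified cell. This leaves open what law holds on large typical tables, and what makes parities difficult.

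### 1.1 Contributions

There are three contributions. First, we prove an upper bound for every table and every budget in terms of one splitting parameter (Theorem 3).

Second, we solve the game asymptotically on uniformly random tables of fixed arity $B$, assuming $Q/\log M\to\infty$ and $\log\log Q=o(\log M)$ (Theorem 5). With high probability, uniformly in the budget,

$$\mathrm{OPT}_A(e)\sim W+e,\qquad \mathrm{OPT}^{\rm na}_A(e)\sim 2W.$$

Thus the additional $e$ in the bound of Rivest et al. is asymptotically necessary on almost every such table. Almost none of these tables has an affine all-budget law.

Third, we bound the optimum for linear probes over $\mathbb F_B$ (Theorem 9). It is at most $W+e$ up to lower-order terms, and at least $e$ plus the length of a shortest linear code of distance $e+1$. For an error fraction $0<\tau<(B-1)/(2B-1)$, the resulting rate is

$$G_B(\tau)=(1-\tau)\left(1-h_B\!\left(\frac{\tau}{1-\tau}\right)\right),\tag{1}$$

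where $h_B$ is the $B$-ary entropy. This is the exact threshold for the random tables above. For linear probes it is achievable, and it is optimal if the Gilbert–Varshamov rate is optimal for linear codes at relative distance $\tau/(1-\tau)$.

## 2 Finite Restricted-Query Identification

### 2.1 The Corrupted-Answer Game

A *table* $A$ assigns an output $A(q,c)$ to each of $Q$ probes $q$ and $M\ge2$ classes $c$. Any two classes are *separated* by some probe, meaning that their outputs differ. A deterministic learner chooses probes, with repetition allowed. At most $e$ answers differ from the outputs of the target class. The least worst-case number of probes needed to name the target is $\mathrm{OPT}_A(e)$. It is $\mathrm{OPT}^{\rm na}_A(e)$ if all probes must be chosen in advance.

An answer *charges* the classes that disagree with it. If $c$ has been charged $\mu(c)$ times, it has $s(c)=e+1-\mu(c)$ *lives*. This number may be negative, and $c$ is *live* when it is positive. Write $x^+=\max(x,0)$. We use two elementary facts [1, Theorems 17 and 34].

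* **Finishing rule.** From any valid position, $\sum_c s(c)^+-1$ further probes suffice. Indeed, a probe separating two live classes removes a life, and the target always retains one.
* **Distance criterion.** A non-adaptive probe sequence succeeds exactly when it separates every pair at least $2e+1$ times.

For nonnegative weights $w$ on the classes, $|w|$ is their sum and $\|w\|_\infty$ their maximum. A probe partitions the classes into *blocks* by output. Let $b_q(w)$ be the weight of its heaviest block. Every answer to $q$ charges weight at least $|w|-b_q(w)$.

Throughout, $B\ge2$ is fixed and $\gamma=1-1/B$. Implied constants may depend on $B$.

### 2.2 The Volume Function

Let $D(p\|\sigma)$ be the Bernoulli relative entropy, with natural logarithms. For $0<\sigma<1$, put $\rho_\sigma(\beta)=1-\sigma+\sigma\beta$. For $t>0$ with $t\ge e/\sigma$, differentiation gives

$$tD(e/t\,\|\,\sigma)=\sup_{0<\beta<1}\left\{t\ln\frac1{\rho_\sigma(\beta)}-e\ln\frac1\beta\right\}.\tag{2}$$

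For real $L,e\ge0$, define

$$W_\sigma(L,e)=\inf_{0<\beta<1}\frac{L+e\ln(1/\beta)}{\ln(1/\rho_\sigma(\beta))}.\tag{3}$$

When $L>0$, this is the unique $t>e/\sigma$ with $tD(e/t\|\sigma)=L$. The infimum is attained if also $e>0$. Chernoff's bound states that

$$\Pr[\mathrm{Bin}(t,\sigma)\le e]\le \exp(-L)\quad\text{for integers }t\ge W_\sigma(L,e).\tag{4}$$

We abbreviate $W(L,e)=W_\gamma(L,e)$ and $W=W(\ln M,e)$. Then $W(1-h_B(e/W))=\log_BM$, so $W$ is the entropy form of the volume bound.

**Lemma 1** (Volume estimates) *Let $L>0$ and $e,\Delta\ge0$.*

1. *$W_\sigma$ is concave and homogeneous of degree one in $(L,e)$. It increases with $L$, and $W_\sigma(L,e)/L$ does not.*
2. *$L/\ln B+e/\gamma\le W(L,e)\le(e+\sqrt{eL}+L)/\gamma$. The first inequality is strict if $e>0$.*
3. *$W(L+\Delta,e)\le W(L,e)+2\sqrt{e\Delta}+2\Delta$.*
4. *$W_{\gamma-\theta}(L,e)\le W(L,e)/(1-2B\theta)$ for $0\le\theta<1/(2B)$.*

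The proof is in Appendix A.1.

## 3 All-Budget Bounds for Arbitrary Tables

### 3.1 A Splitting Upper Bound

**Definition 2** (Splitting rate) The *splitting rate* $\sigma(A)$ is the largest $\sigma$ such that every $w\ge0$ admits a probe $q$ with

$$|w|-b_q(w)\ge\sigma\bigl(|w|-\|w\|_\infty\bigr).$$

The heaviest class is exempt because the adversary can always agree with it. The exempt class may change in every round. The next theorem shows that all these exemptions together cost only $e$ probes.

**Theorem 3** (Splitting bound) *For every table, every $\sigma\in(0,1)$ with $\sigma\le\sigma(A)$, and all integers $e,T\ge0$,*

$$\mathrm{OPT}_A(e)\le T+e+(M-1)\,\mathbb E\bigl(e+1-\mathrm{Bin}(T,\sigma)\bigr)^+.$$

*In particular,*

$$\mathrm{OPT}_A(e)\le\bigl\lceil W_\sigma(\ln M+\ln(e+1),\,e)\bigr\rceil+e.\tag{5}$$

*Proof* For integers $s$, put

$$\phi_m(s)=\mathbb E(s-\mathrm{Bin}(m,\sigma))^+,\qquad g_m(s)=\phi_m(s)-\phi_m(s-1).$$

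Then $g_m(s)=\Pr[\mathrm{Bin}(m,\sigma)<s]$ is nonnegative and nondecreasing in $s$. Conditioning on one trial gives $\phi_m=\phi_{m-1}-\sigma g_{m-1}$.

The learner first plays $T$ rounds. With $m$ of them left, it uses the weights $w(c)=g_{m-1}(s(c))$ and the probe from Definition 2. Since $s(c)\le e+1$, the charged weight is at least $\sigma|w|-\sigma g_{m-1}(e+1)$. Hence the new lives $s'$ satisfy

$$\begin{aligned}\sum_c\phi_{m-1}(s'(c))&\le\sum_c\phi_{m-1}(s(c))-\sigma|w|+\sigma g_{m-1}(e+1)\\&=\sum_c\phi_m(s(c))+\phi_{m-1}(e+1)-\phi_m(e+1).\end{aligned}$$

So $\sum_c\phi_m(s(c))-\phi_m(e+1)$ never increases during play. It starts at $(M-1)\phi_T(e+1)$ and ends at $\sum_cs(c)^+-(e+1)$. The finishing rule proves the first claim.

For (5), take $T$ to be the displayed ceiling. By (4), $\phi_T(e+1)\le(e+1)\Pr[\mathrm{Bin}(T,\sigma)\le e]\le1/M$. The last term of the bound is therefore less than one, and the optimum is an integer. $\square$

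### 3.2 A Covering Lower Bound

Let $\mathrm{MC}_c(e)$ be the least length of a probe sequence separating $c$ from every other class at least $e+1$ times. The following argument is known. It combines the truthful-path bound [1, Theorem 31] with a final switch of target, as in Pálvölgyi [7, Claim 2].

**Lemma 4** (Multicover plus budget) *For every class $c$, $\mathrm{OPT}_A(e)\ge\mathrm{MC}_c(e)+e$.*

*Proof* Answer according to $c$ for $\mathrm{MC}_c(e)-1$ rounds. Some other class $c'$ remains live. Answer according to $c'$ for $e$ more rounds. Both classes are still live. $\square$

## 4 Random Tables

A *random table* has independent entries, uniform on $B$ outputs. We let $M\to\infty$ and assume

$$Q/\ln M\to\infty,\qquad \ln\ln Q=o(\ln M).\tag{6}$$

Its classes are pairwise separated with probability $1-o(1)$. The results therefore also apply when rows are drawn without replacement, as in [1].

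**Theorem 5** (All-budget law for random tables) *Assume (6). With probability $1-o(1)$, uniformly over all integers $e\ge0$,*

$$\mathrm{OPT}_A(e)=(1+o(1))(W+e),\qquad \mathrm{OPT}^{\rm na}_A(e)=(2+o(1))W.$$

*If $(\ln M)^{3B+4}\le Q\le M^K$ for a fixed $K$, then with probability $1-o(1)$, for all $e\le K\ln M$,*

$$\mathrm{OPT}_A(e)=W+e+O_K(\ln\ln M),\qquad \mathrm{OPT}^{\rm na}_A(e)=2W+O_K(\ln\ln M).$$

The learner sees the whole table before choosing probes, and may repeat them. The upper bound must therefore handle weights that depend on the table. The lower bound must handle every probe sequence.

### 4.1 Two Probabilistic Lemmas

**Lemma 6** (Random tables split well) *Suppose $Q/\ln M\to\infty$. Put $m=\lfloor(Q/\ln M)^{1/(B+1)}\rfloor$ and $\theta=m^{-1/3}$. With probability $1-o(1)$, every pair is separated by at least $(\gamma-\theta)Q$ probes, and $\sigma(A)\ge\gamma-4\theta$.*

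*Proof sketch.* A random probe balances any weights on $m$ classes with probability at least an inverse polynomial in $m$. A union bound covers all empirical distributions of $m$ classes, and sampling transfers the conclusion to arbitrary weights. Appendix A.2 gives the full proof. $\square$

**Lemma 7** (Lower tail with repetitions) *Let $m_1,\dots,m_r$ be positive integers with sum $t\ge1$, and let $X_i$ be independent Bernoulli$(\gamma)$ variables. For integers $0\le e\le\gamma t$,*

$$\Pr\Bigl[\sum_im_iX_i\le e\Bigr]\ge\frac{\exp(-tD(e/t\|\gamma))}{3B(t+1)^3}.$$

*Proof sketch.* Condition on exactly $\lfloor re/t\rfloor$ variables being one, and apply Markov's inequality. Appendix A.3 gives the full proof. $\square$

### 4.2 Proof of the Law

*Proof of Theorem 5* **Upper bounds.** Work on the event of Lemma 6. Inequality (5) and Lemma 1(4) give

$$\mathrm{OPT}_A(e)\le(1+O(\theta))\,W(\ln M+\ln(e+1),e)+e+1.$$

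By Lemma 1(3), the term $\ln(e+1)$ costs $O(\sqrt{e\ln(e+1)})$. This is $o(W)$ uniformly in $e$, because $W\ge e+\log_BM$.

For the non-adaptive bound, draw $\lceil W_{\gamma-\theta}(2\ln M,2e)\rceil$ probes independently and uniformly from the table. By (4), a given pair is separated at most $2e$ times with probability at most $M^{-2}$. Some draw therefore meets the distance criterion. By Lemma 1, its length is at most $2(1+O(\theta))W+1$.

Under the additional hypotheses, $W=O_K(\ln M)$ and $\theta=O(1/\ln M)$. Lemma 1(1) bounds the cost of $\ln(e+1)$ by $W\ln(e+1)/\ln M$. Both additive upper bounds follow.

**Lower bounds for $e\le\ln^2M$.** Put

$$\Lambda=\ln\ln Q+10\ln\ln M=o(\ln M),\qquad t=\lceil W(\ln M-\Lambda,e)\rceil.$$

Lemma 1 gives $t\ge(1-\Lambda/\ln M)W$ and $e/\gamma\le t=O(\ln^2M)$. For $\sigma=\gamma$, each linear function of $t$ in (2) has slope at most $\ln B$. Thus

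$$tD(e/t\|\gamma)\le\ln M-\Lambda+\ln B.$$

Fix a class $c$ and a sequence of $t$ probes, and condition on the row of $c$. By Lemma 7, each other class independently disagrees with $c$ at most $e$ times with probability $\Omega(\ln Q\,\ln^4M/M)$. The probability that none does is at most $\exp(-\Omega(\ln Q\,\ln^4M))$. A union bound over the $Q^t$ sequences and all the budgets shows that $\mathrm{MC}_c(e)>t$ throughout this range, with probability $1-o(1)$. By Lemma 4, $\mathrm{OPT}_A(e)>t+e$.

Next fix a sequence of $2t$ probes. Call two classes *close* if it separates them at most $2e$ times, and let $\pi$ be the probability that a given pair is close. Lemma 7, applied to $(2t,2e)$, gives

$$M\sqrt\pi=\Omega(\ln Q\,\ln^7M).$$

The events that distinct pairs are close are pairwise independent, since the probability remains $\pi$ after conditioning on either row. In a group of $\lceil2/\sqrt\pi\rceil$ classes, the number $X$ of close pairs therefore satisfies $\mathbb EX\ge1$ and $\operatorname{Var}X\le\mathbb EX$. Hence

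$$\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2.$$

There are $\Omega(M\sqrt\pi)$ disjoint groups, and they are independent. So the sequence meets the distance criterion with probability at most $\exp(-\Omega(\ln Q\,\ln^7M))$. A union bound over sequences and budgets gives $\mathrm{OPT}^{\rm na}_A(e)>2t$.

These are the required lower bounds, since $t\ge(1-o(1))W$. Under the additional hypotheses, $t\ge W-O_K(\ln\ln M)$.

**Lower bounds for $e>\ln^2M$.** Here $W=(1+o(1))e/\gamma$ uniformly, by Lemma 1(2). By Hoeffding's inequality, with probability $1-o(1)$ every block of every probe has at least

$$M/B-\sqrt{M\ln(QM)}=(1/B-o(1))M$$

members. Each probe then separates $c$ from at most $(\gamma+o(1))(M-1)$ classes. Separating $c$ from all other classes $d$ times requires at least $d/(\gamma+o(1))$ probes. Take $d=e+1$ in Lemma 4 and $d=2e+1$ in the distance criterion. $\square$

### 4.3 Consequence for Affine Laws

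**Corollary 8** (Affine laws are atypical) *Under (6), with probability $1-o(1)$, $\mathrm{OPT}_A(e)$ is not an affine function of $e\ge0$.*

*Proof* By Theorem 5 and Lemma 1(2), an affine law would have intercept $(1+o(1))\log_BM$ and slope $1+1/\gamma+o(1)$. At $e=\lfloor\ln M\rfloor$, it would predict $(1/\ln B+1/\gamma+1+o(1))\ln M$. The actual value is $(W(1,1)+1+o(1))\ln M$. These differ by the strict inequality in Lemma 1(2). $\square$

## 5 Linear Tables

Let $B$ be a prime power. In the table $P_k$, classes and probes are vectors in $\mathbb F_B^k$, and the output is $\langle q,c\rangle$. Thus $M=B^k$, and $B=2$ gives parities. Including the zero probe does not affect the optimum. Let $N_B(k,d)$ be the least length of a linear code over $\mathbb F_B$ of dimension $k$ and distance at least $d$.

**Theorem 9** (Linear probes) *For all integers $k\ge1$ and $e\ge0$, with $n=k+e+2$,*

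$$N_B(k,e+1)+e\ \le\ \mathrm{OPT}_{P_k}(e)\ \le\ W+e+O\bigl(\sqrt{e\ln n}+\ln n\bigr).$$

Theorem 3 does not give this upper bound, because linear dependencies reduce the splitting rate. For example, take the five unit vectors of $\mathbb F_2^5$ and their sum. Every parity has a block containing at least four of these six classes, so $\sigma(P_5)\le2/5$. We will need nearly optimal splitting only for weights in $[0,1]$ whose total is at most

$$\alpha=1+1/\gamma=\frac{2B-1}{B-1}\le3.$$

### 5.1 Two Kinds of Balance

**Lemma 10** (Balance by linear probes) *Let $q$ be uniform in $\mathbb F_B^k$.*

1. *For all weights $u\ge0$ and $x>0$, $\Pr[b_q(u)>|u|/B+x]\le x^{-2}\sum_cu(c)^2$.*
2. *If $0\le w\le1$, $|w|\le\alpha$ and $0<\eta\le1$, then*

$$\Pr\bigl[b_q(w)\le|w|/B+\gamma+\eta\bigr]\ge\frac{\eta^2}{64(B+1)}.$$

*Proof sketch.* Part 1 is a second-moment bound. For part 2, suppose nearly every probe has a larger block. An incidence argument in the affine plane shows that the heaviest output is then nearly a linear function of the probe. It therefore follows a single class, whose weight is too small to account for the excess. Appendix A.4 gives the full proof. $\square$

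### 5.2 The Strategy

The strategy controls almost all classes by exponential weights. Polynomially many classes become too heavy for that method and are transferred to a second potential. Lemma 10 provides one probe that serves both potentials.

*Proof of Theorem 9* A probe sequence separating zero from every other class $e+1$ times is a generator matrix of a linear code of distance at least $e+1$. Lemma 4 gives the lower bound.

For $e=0$, the $k=W$ coordinate probes suffice. Let $e\ge1$, and set

$$E=\sqrt{e\ln n}+\ln n,\qquad \eta=\min\{1/8,\sqrt{(\ln n)/e}\},\qquad T=\lceil W(\ln(2M),e)\rceil,$$

$$\xi=\frac{\eta^2}{300B^3T^2},\qquad H=2/\xi,\qquad \lambda=\eta^{-1}\ln H.$$

Lemma 1 gives $T\le W+O(E)$ and $T=O(n)$. It follows that $\eta e$, $1/\eta$ and $\lambda$ are all $O(E)$.

Choose $\beta$ attaining (3) for $W(\ln(2M),e)$, and write $\rho=\rho_\gamma(\beta)$. Then

$$2M\rho^T\le\beta^e,\qquad \rho\ge\beta^\gamma,\tag{7}$$

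the second by the weighted arithmetic–geometric mean inequality.

**Light classes.** After $t\le T$ answers, give class $c$ the mass $\beta^{\mu(c)}/(M\rho^t)$. *Promote* it permanently the first time its mass exceeds $\xi$, possibly at time zero. Let $u$ be the mass vector of the unpromoted classes. Call a probe *safe* if

$$b_q(u)\le|u|/B+1/(BT).$$

The learner uses safe probes for the first $T$ rounds. After any answer, and before new promotions, the total unpromoted mass is at most

$$\frac{\beta|u|+(1-\beta)b_q(u)}{\rho}\le|u|+\frac1T,$$

because $\rho=\beta+(1-\beta)/B\ge1/B$. The initial mass is one. Therefore $|u|$, together with the masses that promoted classes had at promotion, never exceeds two. This has three consequences.

* At most $H$ classes are promoted.
* A class promoted at time $t$ satisfies $\beta^{\mu(c)}\le2M\rho^t\le\beta^{e-\gamma(T-t)}$, by (7). At that time,

$$s(c)\le\gamma(T-t)+1.\tag{8}$$

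* We have $\sum_cu(c)^2\le2\xi$. By Lemma 10(1), the fraction of unsafe probes is at most

$$2\xi B^2T^2=\frac{\eta^2}{150B}<\frac{\eta^2}{64(B+1)}.$$

In particular, for any $w$ allowed by Lemma 10(2), some safe probe also satisfies

$$b_q(w)\le|w|/B+\gamma+\eta.\tag{9}$$

At time $T$, an unpromoted class has $\beta^{\mu(c)}\le\xi M\rho^T<\beta^e$, so it is no longer live.

**A potential for promoted classes.** For a real vector $z$ indexed by the promoted classes, define

$$\varphi(y)=\eta^{-1}\ln(1+\exp(\eta y)),\qquad F(z)=\min_{h\ge0}\Bigl\{\alpha h+\sum_c\varphi(z(c)-h)\Bigr\}.$$

At a minimiser $h$, put $w(c)=\varphi'(z(c)-h)$ on promoted classes and $w(c)=0$ elsewhere. Then $0\le w\le1$. Optimality of $h$ gives $|w|\le\alpha$, with equality if $h>0$.

For $|x|\le1$,

$$\varphi(y+x)-\varphi(y)=\eta^{-1}\ln\bigl(1+\varphi'(y)(\exp(\eta x)-1)\bigr)\le\varphi'(y)(x+\eta).$$

Keeping $h$ fixed therefore shows that

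$$F(z+x)\le F(z)+\sum_cw(c)x(c)+3\eta\qquad\text{if }\|x\|_\infty\le1.\tag{10}$$

Adding a coordinate of value at most $-\lambda$ increases $F$ by at most $\varphi(-\lambda)\le1/(\eta H)$.

**Controlling the promoted classes.** Let $t_0=T-\lceil e/\gamma\rceil\ge0$. The first $t_0$ probes are arbitrary safe probes. For $t_0\le t\le T$, define

$$z_t(c)=s(c)-\gamma(T-t)-\lambda-1.$$

All coordinates present at time $t_0$ are at most $-\lambda$, since $s(c)\le e+1$. By (8), so is each later coordinate when it is added. All insertions together contribute at most $1/\eta$ to $F$.

At each time $t_0\le t<T$, take the weights $w$ associated with $z_t$ and ask a safe probe satisfying (9). A coordinate changes by $\gamma-1$ if its class is charged, and by $\gamma$ otherwise. The linear term in (10) is thus at most

$$\gamma|w|-\bigl(|w|-b_q(w)\bigr)=b_q(w)-|w|/B\le\gamma+\eta.$$

Consequently,

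$$F(z_T)\le\lceil e/\gamma\rceil(\gamma+4\eta)+1/\eta=e+O(E).$$

**Finishing.** Only promoted classes remain live. Let $s$ be their vector of lives. Increasing $h$ by $\lambda+1$ shows that, at time $T$,

$$F(s)\le F(z_T)+3(\lambda+1)=e+O(E).$$

While the minimiser for $F(s)$ is positive, its weights have total $\alpha$. A probe satisfying (9) then charges weight at least $\gamma(\alpha-1)-\eta=1-\eta$. By (10), it lowers $F(s)$ by at least $1-4\eta$.

Since $F\ge0$, the minimiser eventually becomes zero. At that point

$$F(s)=\sum_c\varphi(s(c))\ge\sum_cs(c)^+,$$

and the finishing rule uses at most $F(s)$ more probes. The whole stage after time $T$ takes at most $(e+O(E))/(1-4\eta)=e+O(E)$ probes. Adding $T$ proves the theorem. $\square$

### 5.3 Rates

Let $C_{\rm lin}(\tau)$ be the upper limit of $k/\ell$ as $\ell\to\infty$, where $k$ is the largest dimension with $\mathrm{OPT}_{P_k}(\lfloor\tau\ell\rfloor)\le\ell$. This is the capacity of feedback codes in which each transmitted symbol is a linear function of the message, chosen according to earlier received symbols. Let $R_{\rm lin}(\delta)$ be the supremum of limiting rates of linear codes of growing length and limiting relative distance at least $\delta$.

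**Corollary 11** (Rates at a fixed error fraction) *Fix $0<\tau<(B-1)/(2B-1)$.*

1. *Suppose $\log_BM=(R+o(1))\ell$ for a fixed $R>0$, and (6) holds. The probability that a random table has $\mathrm{OPT}_A(\lfloor\tau\ell\rfloor)\le\ell$ tends to one if $R<G_B(\tau)$, and to zero if $R>G_B(\tau)$.*
2. *If $B$ is a prime power, then*

$$G_B(\tau)\le C_{\rm lin}(\tau)\le(1-\tau)\,R_{\rm lin}\!\left(\frac\tau{1-\tau}\right).$$

*Proof* We have $\tau/(1-\tau)<\gamma$ and $D(\delta\|\gamma)=(1-h_B(\delta))\ln B$. Hence the increasing function $W(R\ln B,\tau)+\tau$ of $R$ equals one exactly at $R=G_B(\tau)$. Homogeneity and Theorems 5 and 9 give part 1 and the lower bound in part 2.

By Theorem 9, a strategy of depth $\ell$ yields a linear code of length at most $\ell-\lfloor\tau\ell\rfloor$ and distance greater than $\tau\ell$. This gives the upper bound. $\square$

## 6 Discussion

With all binary questions available, the capacity is $1-h_2(\tau)$ up to $\tau=(3-\sqrt5)/4$. From there to $1/3$ it is $(1-3\tau)\log_2\frac{1+\sqrt5}2$ [4, 5]. Table 1 compares this with the rates implied by Theorem 5.

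**Table 1** Optimal binary rates, rounded to three decimals. Random tables satisfy (6).

| Error fraction $\tau$ | 0.10 | 0.20 | 0.25 | 0.30 |
|---|---|---|---|---|
| All questions, adaptive | 0.531 | 0.278 | 0.174 | 0.069 |
| Random table, adaptive | 0.447 | 0.151 | 0.061 | 0.010 |
| Random table, non-adaptive | 0.139 | 0.015 | 0 | 0 |

For parities, Corollary 11 can be combined with the bound $R_{\rm lin}(\delta)\le h_2(1/2-\sqrt{\delta(1-\delta)})$ of McEliece et al. [12]. This gives $0.061<C_{\rm lin}(1/4)<0.141$, strictly below the unrestricted capacity. As $x\downarrow0$, it also gives

$$\Omega(x^2)\le C_{\rm lin}(1/3-x)\le O(x^2\log(1/x)),$$

whereas the unrestricted capacity is linear in $x$. These conclusions are unconditional.

For $B\ge3$, even the tolerable error fraction changes. Unrestricted questions have positive rate for every $\tau<1/2$ [13]. Random tables satisfying (6) have threshold $(B-1)/(2B-1)$, because $W+e\ge\alpha e$.

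## 7 Related Work

*Search with unreliable answers.* The closest upper bound is that of Rivest et al. [6], who obtain the volume bound plus $e$ using comparisons. Theorem 3 replaces the order structure by a splitting condition, and Theorem 5 supplies a matching lower bound for random tables. Fraknói et al. [16] treat questions about sets of bounded size. Spencer and Winkler [17] track the three leading candidates, and for $B=2$ our potential $F$ is a smooth version of that statistic. Gupta, Guruswami and Zhang [18] also handle a few leading candidates separately, in order to approach error fraction $1/3$ with little feedback.

*Query-based learning.* The splitting rate is a weighted form of the inverse density studied by Bshouty and Makhoul [22]. Arunachalam, Gilani and Mande [23] use a related fractional splitting parameter for noiseless learning. Binomial weights come from the liar-game tradition [4, 6] and appear in prediction and boosting [19, 20]. Capping exponential weights is also an established technique [21].

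*Random and linear codes.* The typical distance of a random code of rate $R$ is the Gilbert–Varshamov distance at rate $2R$ [24]. This explains the expression $2W$. Our non-adaptive lower bound shows that selecting and repeating probes does not improve it asymptotically under (6). Recent work improves the size of Gilbert–Varshamov linear codes by a factor proportional to their length [15], which leaves the rate unchanged. Improved upper bounds on binary rates [14] can be substituted directly into Corollary 11.

## 8 Limitations

The arity is fixed and the random entries are uniform. We do not treat $Q=O(\log M)$ or $\log Q=M^{\Omega(1)}$. Some upper restriction on $Q$ is necessary, since a sufficiently large random alphabet contains every question.

The random-table lower bound is probabilistic and does not supply a short certificate for a particular table. The results also do not settle the small parity cell left open in [1].

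We have not determined the linear capacity unconditionally. For $B=2$, exceeding (1) would require binary linear codes above the Gilbert–Varshamov rate, whose existence is open.

## 9 Conclusion

For almost every table of fixed arity satisfying (6), identification costs asymptotically $W+e$ adaptive probes and $2W$ non-adaptive probes, simultaneously for all budgets. Linear probes attain the same adaptive upper bound. The remaining question for parities is whether their algebraic structure permits a higher rate.

## A Proofs

### A.1 Volume Estimates

*Proof of Lemma 1* Formula (3) is an infimum of nonnegative linear functions of $(L,e)$, whose coefficients of $L$ are bounded away from zero. This proves part 1.

For the lower bound in part 2, use $\rho_\gamma(\beta)>1/B$ and $\rho_\gamma(\beta)\ge\beta^\gamma$. Attainment of the infimum gives strictness when $e>0$. For the upper bound, put $t=W(L,e)$ and $x=\gamma t-e$. Pinsker's inequality gives $L\ge2x^2/t$. Since $t\le2(x+e)$, we obtain $x^2\le L(x+e)$, and hence $x\le L+\sqrt{eL}$.

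We have $W(0,e)=e/\gamma$. By concavity,

$$W(L+\Delta,e)-W(L,e)\le W(\Delta,e)-W(0,e),$$

so part 2 implies part 3.

For part 4, let $v=1-\beta$. Then

$$\ln\rho_{\gamma-\theta}(\beta)-\ln\rho_\gamma(\beta)\le B\theta v,\qquad \ln(1/\rho_\gamma(\beta))\ge\gamma v\ge v/2.$$

Thus each denominator in (3) retains at least a fraction $1-2B\theta$ of its value. $\square$

### A.2 Splitting in Random Tables

*Proof of Lemma 6* A fixed pair fails the separation claim with probability at most $\exp(-2\theta^2Q)$. Since $\theta^2Q/\ln M\to\infty$, a union bound proves that claim.

**Weights of small support.** Let $v$ be a probability vector on at most $m$ classes. A labelling of these classes by the $B$ outputs is *balanced* if every label has load at most $1/B+\gamma\|v\|_\infty$. We claim that a uniform labelling is balanced with probability at least

$$p=(B^3m+1)^{-(B-1)}.$$

Start from any labelling, with all labels *open*. We maintain that the average load of the open labels is at most $1/B$.

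If an open label $y$ has load above $1/B$, choose an open label $y'$ of load below $1/B$. Exchange $y$ and $y'$ on the classes one at a time, in index order, ignoring classes already set aside. A complete pass would leave $y$ with load below $1/B$. Stop at the first class whose exchange brings that load to at most $1/B$. Set this class aside and close $y$. More than $1/B$ weight has left the open labels, so the invariant holds.

After at most $B-1$ stages, all loads are at most $1/B$. Insert each set-aside class $c$ at a currently lightest label. As in Graham's scheduling bound [8], that label's new load is at most

$$(1-v(c))/B+v(c)=1/B+\gamma v(c).$$

The result is balanced.

It can be obtained from the original labelling by at most $B-1$ label transpositions on prefixes, followed by a cyclic label shift at the endpoint of each prefix. Each stage has at most $B^3m$ descriptions. Each complete description defines a bijection on labellings. Thus every labelling is carried to a balanced one by one of at most $1/p$ bijections, which proves the claim.

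**All empirical weights.** There are at most $M^m$ empirical distributions $v$ of sequences of $m$ classes. For each, the probability that fewer than $pQ/2$ probes are balanced is at most $\exp(-pQ/8)$. Since $pQ=\Omega(m^2\ln M)$ and $m\to\infty$, with probability $1-o(1)$ every such $v$ has at least $pQ/2$ balanced probes. Fix a table with this property and the separation property.

**Arbitrary weights.** We use Maurey's sampling method [9]. Normalise $|w|=1$, and let $v$ be the empirical distribution of $m$ independent samples from $w$. Since $\mathbb E\|v-w\|_2^2\le1/m$,

$$\Pr[\|v-w\|_\infty>\theta]\le1/(m\theta^2)=o(1).$$

For each probe, Hoeffding's inequality gives

$$\Pr[b_q(w)>b_q(v)+\theta]\le\exp(-2m^{1/3})=o(p).$$

By Markov's inequality, with probability $1-o(1)$ this happens for fewer than $pQ/2$ probes. These estimates are uniform in $w$. Hence some sample $v$ and some probe balanced for $v$ satisfy

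$$b_q(w)\le b_q(v)+\theta\le1/B+\gamma\|w\|_\infty+2\theta.$$

If $\|w\|_\infty\le1/2$, this gives $1-b_q(w)\ge(\gamma-4\theta)(1-\|w\|_\infty)$.

Otherwise, the heaviest class lies in the heaviest block of every probe. Averaging the separation property over the other classes gives a probe with $1-b_q(w)\ge(\gamma-\theta)(1-\|w\|_\infty)$. $\square$

### A.3 Repeated Probes

*Proof of Lemma 7* For $e=0$, the probability is $B^{-r}\ge B^{-t}$. Otherwise put $p=e/t$ and $j=\lfloor rp\rfloor$. Conditional on $\sum_iX_i=j$, the weighted sum has mean $jt/r\le e$. By Markov's inequality and integrality, it is at most $e$ with conditional probability at least $1/(e+1)$.

The standard binomial estimate gives

$$\Pr\Bigl[\sum_iX_i=j\Bigr]\ge\frac{\exp(-rD(j/r\|\gamma))}{r+1}.$$

On $(0,r)$, the derivative of $x\mapsto rD(x/r\|\gamma)$ is at least $-\ln(Br/x)$. Since $0\le rp-j<1$,

$$rD(j/r\|\gamma)\le rD(p\|\gamma)+\int_0^1\ln\frac{Br}{x}\,dx\le tD(p\|\gamma)+\ln(3Br).$$

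Multiply the two probability bounds and use $r,e\le t$. $\square$

### A.4 Balance by Linear Probes

*Proof of Lemma 10* Distinct classes receive the same output with probability $1/B$. If $u_y$ is the weight receiving output $y$, then

$$\mathbb E\sum_y(u_y-|u|/B)^2=\gamma\sum_cu(c)^2.$$

Markov's inequality proves part 1.

For part 2, write $S=|w|$. Call $q$ *bad* if $b_q(w)>S/B+\gamma+\eta$, and let $\nu$ be the fraction of probes that are not bad. Since $S\le\alpha$, a bad probe has

$$b_q(w)>\frac SB+\frac{\gamma S}{\alpha}=\frac{BS}{2B-1}.\tag{11}$$

Choose a heaviest output $f(q)$ for every probe, so that $f(aq)=af(q)$ for all $a\in\mathbb F_B$. This is possible because nonzero scaling only renames the blocks.

**Planes of bad probes.** Suppose $q,q'$ are linearly independent and every nonzero probe in their span is bad. We show that $f$ is linear on this span.

Project the weights to $\mathbb F_B^2$ by $c\mapsto(\langle q,c\rangle,\langle q',c\rangle)$. The chosen heaviest blocks become $B+1$ lines, one in each direction. By (11), each has weight greater than $BS/(2B-1)$. Choose a point $x$ on as many of these lines as possible.

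If exactly one line misses $x$, give it coefficient $1-1/B$, and give each other line coefficient $1/B$. The coefficients of the lines through any point sum to at most one. The corresponding combination of line weights is therefore at most $S$. The coefficients total $(2B-1)/B$, contradicting (11).

If at least two lines miss $x$, then there are four lines with no three concurrent. This is immediate when only two lines pass through $x$, by maximality. Otherwise, take two lines missing $x$ and two lines through $x$ that avoid their intersection. The four weights sum to at most $2S$, again contradicting (11).

So all the lines pass through $x$, and $f$ is linear on the span.

**A nearly linear heaviest output.** For linearly dependent $q,q'$, homogeneity already gives $f(q+q')=f(q)+f(q')$. When $q,q'$ are sampled independently and uniformly, each of the $B+1$ probes $q'$ and $q+aq'$ is uniform. Therefore

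$$\Pr[f(q+q')\ne f(q)+f(q')]\le(B+1)\nu.$$

We now follow the Fourier analysis of the linearity test [10, 11]. Let $\psi$ be a nontrivial additive character of $\mathbb F_B$, and put

$$\widehat g(c)=\mathbb E_q\,\psi\bigl(f(q)-\langle q,c\rangle\bigr).$$

Averaging over nonzero scalings of $q$ shows that $\widehat g(c)$ is real and that

$$\Pr_q[f(q)=\langle q,c\rangle]=1/B+\gamma\widehat g(c).$$

Character orthogonality gives $\sum_c\widehat g(c)^2=1$ and

$$\sum_c\widehat g(c)^3=\mathbb E\,\psi\bigl(f(q)+f(q')-f(q+q')\bigr)\ge1-2(B+1)\nu.$$

So some $c_0$ has $\widehat g(c_0)\ge1-2(B+1)\nu$. Every other coefficient satisfies

$$\widehat g(c)^2\le1-\widehat g(c_0)^2\le4(B+1)\nu.$$

Using $w(c_0)\le1$ and $S\le3$, we obtain

$$\mathbb E\,b_q(w)=S/B+\gamma\sum_cw(c)\widehat g(c)\le S/B+\gamma+6\sqrt{(B+1)\nu}.$$

On the other hand, $b_q(w)\ge S/B$ for every probe, so

$$\mathbb E\,b_q(w)\ge S/B+(1-\nu)(\gamma+\eta)\ge S/B+\gamma+\eta-2\nu.$$

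Together these give $\eta\le8\sqrt{(B+1)\nu}$, as required. $\square$
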